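# Predictive Information Rate in Gaussian Processes Observed with Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We obtain the information rates of a stationary Gaussian process whose samples are rounded, without dither, to multiples of a step Δ. The entropy rate, multi-information rate, erasure entropy rate and predictive information rate (PIR) are all given by the Gaussian formulae with a floor of Δ²/12 added to the power spectrum. The errors are bounded by an absolute constant for every spectrum and every step, and tend to zero with the effective fraction of the band lying below the floor. This uniformity lets us maximise the PIR at finite precision. The maximisers are asymptotically white noises with a narrow spectral notch, and their multi-information rate tends to half a nat. We also show that the two entropy formulae become exact as Δ → 0 if and only if the spectrum is positive almost everywhere.

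## I. Introduction

A stationary sequence $(\ldots,Y_{-1},Y_0,Y_1,\ldots)$ with law $\mu$ can be described by what its present $Y_0$ shares with its past $\overleftarrow Y_0$ and its future $\overrightarrow Y_0$. In the notation of Abdallah and Plumbley [1–3], the entropy rate, the multi-information rate, the residual or erasure entropy rate [4] and the *predictive information rate* (PIR) are
$$
\begin{aligned}
h_\mu&=H(Y_0|\overleftarrow Y_0), & \rho_\mu&=H(Y_0)-h_\mu,\\
r_\mu&=H(Y_0|\overleftarrow Y_0,\overrightarrow Y_0), & b_\mu&=I(Y_0;\overrightarrow Y_0|\overleftarrow Y_0)=h_\mu-r_\mu .
\end{aligned}\tag{1}
$$
Here $H$ is discrete or differential entropy as appropriate, in nats. We write $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$, and $|Z|=\langle 1_Z\rangle$ for a set of frequencies $Z$.

A Gaussian process with spectral density $S$ has prediction error variance $\exp\langle\log S\rangle$ and interpolation error variance $\langle 1/S\rangle^{-1}$ [5]. Hence, when $\log S$ is integrable,
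$$
b_\mu=\tfrac12\big(\langle\log S\rangle+\log\langle 1/S\rangle\big).\tag{2}
$$
Abdallah and Plumbley [3] studied this expression and found two obstacles to reading it as a measure of complexity. It favours very smooth autoregressive processes, and it is unbounded even for first-order moving averages. They attributed both to the assumption of infinitely precise observations, proposed quantisation or Gaussian observation noise as remedies, and left the analysis open.

Gaussian noise adds a constant to $S$. Quantisation is harder, because the errors are deterministic functions of the signal. The usual model treats them as white noise of variance $\Delta^2/12$ [6], which is exact when a subtractive dither is used [7]. Without dither, Geiger and Koch [8] proved that $h_\mu/\log(1/\Delta)\to|\{S>0\}|$, and Tamir [9] gave a spectral upper bound on $h_\mu$ in which the noise floor is roughly doubled. Magland [10] recently proposed the formula for $h_\mu$ with floor $\Delta^2/12$ and supported it numerically, leaving its error unquantified. We know of no corresponding results for $r_\mu$ or $b_\mu$.

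The main difficulty is the lower bound on $r_\mu$. If $\langle1/S\rangle=\infty$, each unrounded sample is determined by the others. We must then exclude the possibility that a nonlinear estimator, exploiting infinitely many sharp cell boundaries, does much better than linear interpolation. Approximate independence of finitely many errors cannot settle this: a parity constraint on long blocks destroys the erasure entropy while barely changing short marginals.

Section II proves the noise-floor formulae for all four rates, uniformly in the spectrum. Section III applies them to the examples of [3] and finds the processes of maximal PIR. Section IV treats spectra with gaps.

## II. Quantised Gaussian processes

Let $(X_t)_{t\in\mathbb Z}$ be a zero-mean stationary Gaussian process with spectral density $S$ and variance $\gamma_0=\langle S\rangle>0$. We assume no regularity of $S$. The observed process is $Q_t=[X_t/\Delta]$, where $[x]$ is the integer nearest to $x$. From now on $\mu$ is the law of $(Q_t)$. Put
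$$
\nu=\frac{\Delta^2}{12},\qquad \epsilon=\Big\langle\frac{\nu}{S+\nu}\Big\rangle,\qquad \ell=\log\frac e\epsilon .\tag{3}
$$
Thus $\epsilon\in(0,1)$ is the effective fraction of the band below the noise floor. Define
$$
\begin{aligned}
h_*&=\tfrac12\Big\langle\log\frac{2\pi e(S+\nu)}{\Delta^2}\Big\rangle, &
\rho_*&=\tfrac12\big(\log\langle S+\nu\rangle-\langle\log(S+\nu)\rangle\big),\\
r_*&=\tfrac12\log\frac{2\pi e}{12\epsilon}, &
b_*&=\tfrac12\Big(\langle\log(S+\nu)\rangle+\log\Big\langle\frac1{S+\nu}\Big\rangle\Big).
\end{aligned}\tag{4}
$$

**Theorem 1.** *There is an absolute constant $C$ such that, for every $S$ and every $\Delta>0$,*
$$
|h_\mu-h_*|+|\rho_\mu-\rho_*|\le C\epsilon^2\ell,\qquad
|r_\mu-r_*|+|b_\mu-b_*|\le C\epsilon\ell .\tag{5}
$$

Multiplying the floor by a fixed factor other than 1 changes $h_*$ by an amount of order $\epsilon$, so (5) singles out the constant $1/12$.

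For the proof we rescale so that $\Delta=1$ and $\nu=1/12$. The letters $C,c$ denote positive absolute constants, and $\epsilon_0$ is a sufficiently small absolute constant. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_2$ the Hilbert–Schmidt norm and $\circ$ the entrywise product.

We work with a block $X=(X_1,\ldots,X_n)$, whose covariance $\Sigma$ is invertible. Its rounding is $Q$, the error is $E=Q-X$, and $Q_{-j}$ is $Q$ without its $j$th entry. The vectors $N$ and $U$ are independent of everything else and have independent entries, respectively Gaussian with variance $\nu$ and uniform on $(-\frac12,\frac12)$. Thus $H(X+N)/n\to h_*$.

Let $K=(\Sigma+\nu I)^{-1}$. Then $1/K_{jj}$ is the variance of $X_j+N_j$ given the other entries of $X+N$. The interpolation formula gives
$$
K_{jj}\le12\epsilon,\qquad \|K\|\le 12,\tag{6}
$$
and $K_{jj}\to12\epsilon$ when $j$ and $n-j$ both tend to infinity.

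### A. Rounding errors

Let $\phi_v$ be the centred Gaussian density of variance $v$. Poisson summation gives
$$
\Big|\sum_{k\in\mathbb Z}\phi_v(x+k)-1\Big|\le3e^{-2\pi^2v}\qquad(v\ge\tfrac1{12}).\tag{7}
$$

Suppose $\epsilon\le\epsilon_0$. Write $X=X'+X''$ with independent Gaussian summands, where $X'$ has covariance
$$
\Sigma'=\ell\,\Sigma(\Sigma+\ell I)^{-1}=\ell I-\ell^2(\Sigma+\ell I)^{-1}\preceq\Sigma .
$$
We have $\Sigma'\preceq\ell I$ and, by (6), $\Sigma'_{jj}\ge\ell(1-12\epsilon\ell)\ge\ell/2$. The correlation matrix $\Omega$ of $X'$ therefore satisfies $\|\Omega\|\le1+C\epsilon\ell$. By (7),
$$
\text{given }X'',\text{ each }X_j\bmod 1\text{ has density within }\epsilon^9\text{ of }1.\tag{8}
$$

**Lemma 1.** *Let $\epsilon\le\epsilon_0$, let $f$ be 1-periodic with $|f|\le1$, and let $M\succeq0$. With $f$ applied entrywise,*
$$
\mathbb E\,f(X)^{\top}Mf(X)\le\Big(\int_0^1f^2+C\epsilon\ell\Big)\operatorname{tr}M+n\|M\|\Big(\Big|\int_0^1f\Big|+\epsilon^9\Big)^2 .
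$$

*Proof.* Condition on $X''$ and expand each $f(X_j)$ in orthonormal Hermite polynomials of the standardised $X'_j$. The conditional covariance of $f(X)$ is $\sum_{m\ge1}D_m\Omega^{\circ m}D_m$, where the diagonal matrix $D_m$ holds the $m$th coefficients. The Schur product theorem gives $\Omega^{\circ m}\preceq\|\Omega\|I$. By (8), the conditional covariance is thus at most $\|\Omega\|(\int f^2+\epsilon^9)I$, and each conditional mean is within $\epsilon^9$ of $\int f$. ∎

Gaussian regression and integration by parts, together with (8), give
$$
\mathbb E\,XE^\top=\beta\Sigma,\qquad \beta=\sum_k\phi_{\gamma_0}(k+\tfrac12)-1,\qquad|\beta|\le\epsilon^9.\tag{9}
$$
If $0\preceq M\preceq12K$, then $\operatorname{tr}M\le Cn\epsilon$ and $\operatorname{tr}M\Sigma\le12n$. Lemma 1 with $f(x)=[x]-x$ now yields
$$
\mathbb E\,E^\top ME\le\nu\operatorname{tr}M+Cn\epsilon^2\ell,\qquad
\mathbb E\,Q^\top MQ\le\operatorname{tr}MK^{-1}+Cn\epsilon^2\ell .\tag{10}
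$$
These bounds also hold for $\epsilon>\epsilon_0$, since their left sides are always at most $Cn$. Note that (8)–(10) use $\epsilon$ only through the inequality (6).

The next lemma lets part of the signal act as a dither for the rest.

**Lemma 2.**

*(i) For $0<\delta\le1$, replacing $S$ by $S+\delta^2$ changes $H(X+U)$ by at most $Cn\sqrt\delta$. The same holds for $H(Q)$ if $\gamma_0\ge1/12$.*

*(ii) Suppose $X=V+W$, where $V$ and $W$ are blocks of independent stationary Gaussian processes, the latter with prediction error variance $v$. Then*
$$|H(Q|W)-H(V+U)|\le Cne^{-\pi^2v}.$$

*Proof.* An integer-valued variable with mean absolute value at most $\eta\le2$ has entropy at most $C\sqrt\eta$, by comparison with a two-sided geometric law. So if two integer vectors satisfy $\mathbb E|Q_j-\tilde Q_j|\le\eta$ for all $j$, their entropies differ by at most $Cn\sqrt\eta$ under any common conditioning.

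We also use the dither identity [7]. If $D$ is uniform on $[0,1)^n$ and independent of $V$, then
$$
H([V+D]\mid D)=H(V+U),\tag{11}
$$
because $\mathbb P([V+d]=k)$ is the density of $V+U$ at $k-d$.

If a variable $Y$ has density at most 2 modulo 1, then $\mathbb E|[Y+z]-[Y]|\le2|z|$. Applying this to $X_j+D_j$ and to $X_j$, with $z$ an independent Gaussian of variance $\delta^2$, proves (i).

For (ii), the variance of $W_j$ given its predecessors is at least $v$. By (7), the conditional law of $W_j\bmod1$ is within $6e^{-2\pi^2v}$ of uniform in total variation; for $v<1/12$ this bound is trivial. Successive maximal couplings produce a uniform $D$, with $(W,D)$ independent of $V$, such that
$$\mathbb P(D_j\ne W_j\bmod1)\le6e^{-2\pi^2v}.$$
Now compare $Q$ with $\tilde Q=[V+\lfloor W\rfloor+D]$ conditionally on $(W,D)$, and apply (11). ∎

### B. Entropy rate

Let $p$ be the density of $X+N$. It factors into conditional Gaussian densities with variances at least $1/(12\epsilon)$, so (7) gives $\log\sum_{k\in\mathbb Z^n}p(k)\le Cn\epsilon^2$. By Gibbs' inequality and (10) with $M=K$,
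$$
H(Q)\le-\mathbb E\log p(Q)+Cn\epsilon^2\le H(X+N)+Cn\epsilon^2\ell .\tag{12}
$$

For the reverse inequality, we always have
$$
H(Q)\ge I(Q;X+N)\ge H(X+N)-H(N-E)\ge H(X+N)-Cn,
$$
so we may assume $\epsilon\le\epsilon_0$. Replacing $S$ by $S+\epsilon^8$ changes $H(Q)$ by at most $Cn\epsilon^2$, increases $H(X+N)$ and preserves (6). We may therefore assume that $S\ge\epsilon^8$ and $\langle\nu/(S+\nu)\rangle\le\epsilon$. Then $\log(1+\nu/S)\le C\ell\,\nu/(S+\nu)$, and Jensen's inequality gives
$$
\langle\log S\rangle\ge\langle\log(S+\nu)\rangle-C\epsilon\ell\ge\log(c/\epsilon).
$$
Write $X=V+W$ with independent summands, each of spectrum $S/2$. Lemma 2(ii) shows that
$$
H(Q)\ge I(Q;W)+H(V+U)-Cn\epsilon^2.\tag{13}
$$
We estimate the two terms separately, using $A=\Sigma/2$ and $K_V=(A+\nu I)^{-1}\preceq2K$.

Given $X+N=y$, the vector $W$ is Gaussian with mean $AKy$ and covariance $\Gamma=AK_V^{-1}K$. We use this as a trial law for $W$ given $Q=y$. Since $\mathbb E(W-AKX\mid X)=\frac\nu2KX$, equation (9) gives
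$$
\mathbb E\,(W-AKQ)^\top\Gamma^{-1}(W-AKQ)
=n-\nu\beta\operatorname{tr}(KK_V\Sigma)+\mathbb E\,E^\top ME-\nu\operatorname{tr}M,
$$
where $M=KAK_V\preceq K$. Here we used that the left side equals $n$ when $E$ is replaced by $N$. By (9) and (10), the right side is at most $n+Cn\epsilon^2\ell$. Gibbs' inequality then gives
$$
I(Q;W)\ge H(X+N)-H(V+N)-Cn\epsilon^2\ell.\tag{14}
$$

For the second term we use the HSI inequality of Ledoux, Nourdin and Peccati [11, Theorem 2.2], which we now state. Let $Y$ be centred with a smooth density, and let a random symmetric matrix $\Theta$ satisfy $\mathbb E\,Yf(Y)=\mathbb E\,\Theta\nabla f(Y)$ for all test functions $f$. Suppose that $\mathbb E\|\Theta-I\|_2^2\le s$ and that the Fisher information of $Y$ relative to the standard Gaussian is at most $i$. Then its relative entropy is at most $\frac s2\log(1+i/s)$.

Define
$$
\tau_0(x)=\tfrac12\big(\tfrac14-(x-[x])^2\big).\tag{15}
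$$
Then $\mathbb E\,U_jf(U_j)=\mathbb E\,\tau_0(U_j)f'(U_j)$ and $\int_0^1\tau_0=\int_0^1\tau_0'^2=\nu$. For $Y=K_V^{1/2}(V+U)$, which has identity covariance, we may take
$$
\Theta=I+K_V^{1/2}\operatorname{diag}(\tau_0(U_j)-\nu)K_V^{1/2}.
$$
Thus $\mathbb E\|\Theta-I\|_2^2\le C\sum_j(K_V)_{jj}^2\le Cn\epsilon^2$. Convolution decreases Fisher information, so the relative Fisher information is at most $\nu\operatorname{tr}A^{-1}\le n\epsilon^{-8}$. The HSI inequality gives
$$H(V+N)-H(V+U)\le Cn\epsilon^2\ell.$$
Combining this with (12)–(14) and letting $n\to\infty$, we obtain
$$
|h_\mu-h_*|\le C\epsilon^2\ell.\tag{16}
$$

### C. Multi-information rate

Apply (16) to white noise of variance $\gamma_0$. Its parameter $\nu/(\gamma_0+\nu)$ is at most $\epsilon$ by Jensen's inequality, and $x^2\log(e/x)$ increases on $(0,1]$. Hence
$$
\big|H(Q_0)-\tfrac12\log2\pi e(\gamma_0+\nu)\big|\le C\epsilon^2\ell .
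$$
Together with (16), this gives $|\rho_\mu-\rho_*|\le C\epsilon^2\ell$.

### D. Residual or erasure entropy rate

The upper bound comes from linear interpolation. The residual $R_j=(KQ)_j/K_{jj}$ is $Q_j$ minus a function of $Q_{-j}$. With $v=1/(12\epsilon)$, Gibbs' inequality and (7) give
$$
r_\mu\le H(Q_j|Q_{-j})\le\tfrac12\log2\pi v+\frac{\mathbb ER_j^2}{2v}+C\epsilon^2 .
$$
By (10) with $M=K^2$, we have $\sum_jK_{jj}^2\,\mathbb ER_j^2\le12n\epsilon+Cn\epsilon^2\ell$. Since $n^{-1}\sum_jK_{jj}^2\to(12\epsilon)^2$, it follows that
$$
\limsup_{n\to\infty}\min_j\mathbb ER_j^2\le v(1+C\epsilon\ell),\qquad r_\mu\le r_*+C\epsilon\ell.\tag{17}
$$

For the lower bound we may assume $\epsilon\le\epsilon_0$, since $r_\mu\ge0$. The idea is to move $X_j$ along a vector field which never carries another coordinate across a cell boundary. Bounding Fisher information by a choice of vector field is the method of Ball, Barthe and Naor [12], used in high dimension by Bubeck and Ganguly [13]. Our field is a Wiener filter whose noise variances depend on position and vanish at the cell boundaries.

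**Lemma 3.** *For $1\le j\le n$ there are continuous functions $w_j:\mathbb R^n\to(0,1)$ and numbers $J_j>0$ such that*
$$
\mathbb E\,w_j(X)F'(X_j,Q_{-j})\le\big(J_j\,\mathbb EF(X_j,Q_{-j})^2\big)^{1/2}\tag{18}
$$
*whenever $F$ is bounded and has a continuous derivative $F'\ge0$ in its first argument. Moreover, with $p_j=1-\mathbb Ew_j(X)$,*
$$
\frac1n\sum_jJ_j\le12\epsilon+C\epsilon^2,\qquad \frac1n\sum_jp_j\le C\epsilon.\tag{19}
$$

*Proof.* We first smooth the corners of (15). Let $\chi(y)=y^2/(2\epsilon)$ for $y\le\epsilon$ and $\chi(y)=y-\epsilon/2$ otherwise, and put $\tau=\chi(\tau_0)$. This function is $C^1$, is 1-periodic and vanishes at the half-integers. It satisfies
$$
\tau_0^2\le\tau\le\tfrac18,\qquad \tau'^2\le\min(\tfrac14,\tau/\epsilon),\qquad
\Big|\int_0^1\tau-\nu\Big|+\Big|\int_0^1\tau'^2-\nu\Big|\le C\epsilon.\tag{20}
$$
By (8) and the first inequality, $\mathbb P(\tau(X_j)\le u)\le C\sqrt u$.

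*The vector field.* For $x\in\mathbb R^n$, let $T=\operatorname{diag}\tau(x_l)$ and $\dot T=\operatorname{diag}\tau'(x_l)$. Let $T_j$ be $T$ with its $j$th diagonal entry replaced by 1. With $e_j$ the $j$th coordinate vector, define
$$
a^j=(\Sigma+T_j)^{-1}e_j,\qquad \xi=\Sigma a^j=e_j-T_ja^j,\qquad w_j=\xi_j=1-a^j_j .
$$
Since $a_j^j=(a^j)^\top(\Sigma+T_j)a^j>(a^j_j)^2$, we have $0<w_j<1$. The field $\xi$ and its derivative are bounded and continuous. For $l\ne j$, its component $\xi_l=-\tau(x_l)a^j_l$ vanishes whenever $x_l$ is a half-integer.

Let $\zeta=x^\top\Sigma^{-1}\xi-\operatorname{div}\xi$. Integrate by parts on each region where $Q_{-j}$ is constant. There are no boundary terms, so
$$\mathbb E\,w_jF'=\mathbb E\,F\zeta.$$
The Gaussian divergence identity [14, §1.3] states that
$$
\mathbb E\zeta^2=\mathbb E\,\xi^\top\Sigma^{-1}\xi+\mathbb E\operatorname{tr}\big((\nabla\xi)^2\big).
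$$
Differentiation gives $\nabla\xi=-\Pi\operatorname{diag}(z)$, where $\Pi=\Sigma(\Sigma+T_j)^{-1}$, $z_j=0$ and $z_l=\tau'(x_l)a_l^j$ for $l\ne j$. Almost surely $T_j$ is invertible, and
$$
T_j^{-1/2}\Pi T_j^{1/2}=I-T_j^{1/2}(\Sigma+T_j)^{-1}T_j^{1/2}
$$
is a symmetric contraction. Since diagonal matrices commute, $\operatorname{tr}((\nabla\xi)^2)\le|z|^2$. Cauchy–Schwarz now proves (18) with
$$
J_j=\mathbb E\,(a^j)^\top(\Sigma+\dot T^2)a^j .
$$

*Exceptional eigenvalues.* To prove (19), evaluate all these matrices at $X$ and set
$$
B=K^{1/2}(T-\nu I)K^{1/2},\qquad \hat B=K^{1/2}(\dot T^2-\nu I)K^{1/2}.
$$
Then $I+B\succ0$, and
$$G:=(\Sigma+T)^{-1}=K^{1/2}(I+B)^{-1}K^{1/2}.$$
Let $P$ be the spectral projection of $B$ for eigenvalues below $-\frac12$. We claim that
$$
\mathbb E\operatorname{rank}P\le Cn\epsilon^{12}.\tag{21}
$$

We use two standard inequalities. Pisier's inequality [15, Theorem 2.2] states that
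$$\mathbb E\Phi\big(f(X')-\mathbb Ef(X')\big)\le\mathbb E\Phi\big(\tfrac\pi2\nabla f(X')\tilde X'\big)$$
for convex $\Phi$, Lipschitz vector-valued $f$ and an independent copy $\tilde X'$ of the Gaussian vector $X'$. The noncommutative Khintchine inequality [16] states that
$$\mathbb E\operatorname{tr}\Big(\sum_l g_lA_l\Big)^{2k}\le(2k-1)!!\operatorname{tr}\Big(\sum_l A_l^2\Big)^k$$
for fixed symmetric $A_l$ and independent standard Gaussian $g_l$.

Apply the first conditionally on $X''$, with $f=B$ and $\Phi(\cdot)=\operatorname{tr}(\cdot)^{26}$. The derivative term is $\sum_l\tilde X'_lA_l$, where
$$
A_l=\tau'(X_l)K^{1/2}e_le_l^\top K^{1/2},\qquad \sum_lA_l^2\preceq3\epsilon K\preceq36\epsilon I.
$$
Because $\Sigma'\preceq\ell I$, Jensen's inequality allows us to replace $\tilde X'$ by $\sqrt\ell\,g$. The second inequality then gives
$$
\mathbb E\operatorname{tr}\big(B-\mathbb E(B|X'')\big)^{26}\le Cn(\epsilon\ell)^{13}\le Cn\epsilon^{12}.
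$$
By (8) and (20), $\|\mathbb E(B|X'')\|\le C\epsilon\le\frac14$. So $B-\mathbb E(B|X'')$ has at least $\operatorname{rank}P$ eigenvalues below $-\frac14$, and (21) follows.

Split $G=G^{\rm g}+G^{\rm b}$, where $G^{\rm b}=K^{1/2}(I+B)^{-1}PK^{1/2}$. Both parts are positive semidefinite, and
$$
G^{\rm g}\preceq2K,\qquad G^{\rm b}(\Sigma+T)G^{\rm b}=G^{\rm b},\qquad \operatorname{tr}TG^{\rm b}\le\operatorname{rank}P .
$$
The Sherman–Morrison formula gives $a^j=c_jGe_j$, where $c_j=(1+(1-T_{jj})G_{jj})^{-1}\le1$. Hence
$$
c_jG^{\rm b}_{jj}\le\min(2,G^{\rm b}_{jj})\le2\cdot1\{T_{jj}\le\epsilon^8\}+\epsilon^{-8}T_{jj}G^{\rm b}_{jj}.
$$
By (21), $\sum_j\mathbb E\,c_jG^{\rm b}_{jj}\le Cn\epsilon^4$. As $p_j=\mathbb E\,c_jG_{jj}$, this and (6) prove the second part of (19). Since $\Sigma+\dot T^2\preceq\epsilon^{-1}(\Sigma+T)$, it also gives
$$
\sum_j\mathbb E\,c_j^2\big(G^{\rm b}(\Sigma+\dot T^2)G^{\rm b}\big)_{jj}\le Cn\epsilon^3.\tag{22}
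$$

*The main term.* Write $G^{\rm g}=K^{1/2}(I+f(B))K^{1/2}$, where $f(x)=-x/(1+x)$ for $x\ge-\frac12$ and $f(x)=-1$ for $-1<x<-\frac12$. We have $|f(x)|\le2|x|$ and $|f(x)+x|\le8x^2$, while $\|\hat B\|\le3$. Expanding the product gives
$$
\begin{aligned}
\operatorname{tr}G^{\rm g}(\Sigma+\dot T^2)G^{\rm g}
&=\operatorname{tr}K(I+f(B))(I+\hat B)(I+f(B))\\
&\le\operatorname{tr}K-2\operatorname{tr}KB+\operatorname{tr}K\hat B+C\big(\|B\|_2^2+\|\hat B\|_2^2\big).
\end{aligned}
$$
By (6), (8) and (20),
$$\mathbb E\operatorname{tr}KB=(\mathbb E\tau(X_1)-\nu)\operatorname{tr}K^2=O(n\epsilon^2).$$
Also $\|B\|_2^2=t^\top(K\circ K)t$ with $t_l=\tau(X_l)-\nu$. Since $\operatorname{tr}(K\circ K)\le Cn\epsilon^2$ and $\|K\circ K\|\le144$, Lemma 1 and (20) give $\mathbb E\|B\|_2^2\le Cn\epsilon^2$. Both arguments apply equally to $\hat B$, so
$$
\mathbb E\operatorname{tr}G^{\rm g}(\Sigma+\dot T^2)G^{\rm g}\le12n\epsilon+Cn\epsilon^2 .
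$$
Combining this with (22) by Minkowski's inequality,
$$\Big(\sum_jJ_j\Big)^{1/2}\le(12n\epsilon+Cn\epsilon^2)^{1/2}+(Cn\epsilon^3)^{1/2},$$
which is the first part of (19). ∎

We convert (18) into an entropy bound by monotone transport, as in the transport proof of the logarithmic Sobolev inequality [17]. Fix $j$ and introduce a coin $\Lambda\in\{0,1\}$ with $\mathbb P(\Lambda=1|X)=w_j(X)$. Discrete entropy is nonnegative, and $H([Y])\ge H(Y)$ for any $Y$ with a density. Therefore
$$
H(Q_j|Q_{-j})\ge H(Q_j|Q_{-j},\Lambda)\ge(1-p_j)\,H(X_j|Q_{-j},\Lambda=1).\tag{23}
$$

Let $\bar\phi$ be the standard Gaussian density conditioned on $[-2\sqrt\ell,2\sqrt\ell]$. Its variance is at most 1 and its entropy is at least $\frac12\log2\pi e-C\epsilon$. Given $Q_{-j}=q$ and $\Lambda=1$, the variable $X_j$ has a positive continuous density $g(\cdot|q)$. Let $F(\cdot,q)$ be the increasing map carrying this density to $\bar\phi$. Then
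$$g=\bar\phi(F)F',\qquad \mathbb EF^2\le1+4\ell p_j.$$
By Jensen's inequality and (18),
$$
\begin{aligned}
H(X_j|Q_{-j},\Lambda=1)&=H(\bar\phi)-\mathbb E(\log F'\mid\Lambda=1)\\
&\ge\tfrac12\log\frac{2\pi e}{J_j}-C\epsilon+\log(1-p_j)-2\ell p_j .
\end{aligned}
$$
Insert this in (23). Using $\log J_j\le\log(12\epsilon)+J_j/(12\epsilon)-1$, together with $0<r_*\le C\ell$ and $(1-p)\log(1-p)\ge-p$, we find
$$
H(Q_j|Q_{-j})\ge r_*+\frac12-\frac{J_j}{24\epsilon}-C\epsilon-C\ell p_j .
$$
By (19), the average of the right side over $j$ is at least $r_*-C\epsilon\ell$. Since $H(Q_0)<\infty$, martingale convergence and stationarity show that the average of the left side tends to $r_\mu$. With (17), we conclude that
$$
|r_\mu-r_*|\le C\epsilon\ell.\tag{24}
$$

### E. Predictive information rate

Since $b_\mu=h_\mu-r_\mu$ and $b_*=h_*-r_*$, the bounds (16) and (24) complete the proof of Theorem 1. The duality of [3] therefore survives quantisation, with the floor added before the spectrum is inverted. Within $C\epsilon\ell$, the PIR of the rounded process is the multi-information rate of a Gaussian process with spectrum $1/(S+\nu)$.

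The theorem also limits nonlinear interpolation. If an estimator of $Q_0$ from all the other rounded samples has mean squared error $m$, the maximum entropy bound gives $r_\mu\le\frac12\log2\pi e(m+\frac1{12})$. Hence $m\ge(1-C\epsilon\ell)/(12\epsilon)$. By (17), linear interpolation is optimal up to a factor $1+O(\epsilon\ell)$ as $\epsilon\to0$.

## III. Examples and extremal processes

We now restore the step $\Delta$.

### A. AR(m) processes

The derivative of $2b_*$ with respect to $\nu$ is $\langle k\rangle-\langle k^2\rangle/\langle k\rangle\le0$, where $k=1/(S+\nu)$. So rounding can raise the PIR above (2) by at most $C\epsilon\ell$. For an autoregressive process with prediction coefficients $\psi_1,\ldots,\psi_m$, the evaluation of (2) in [3] gives, at every precision,
$$
b_\mu\le\tfrac12\log\Big(1+\sum_{k=1}^m\psi_k^2\Big)+C\epsilon\ell .
$$

### B. MA(m) processes

The extremal moving averages in [3] have all their zeros at $1$ or all at $-1$. Thus $S=\sigma^2|1\pm e^{i\omega}|^{2m}$, and the unrounded PIR is infinite. As $\Delta\to0$ we have $\langle\log(S+\nu)\rangle\to\log\sigma^2$. Rescaling the frequency near the zero gives
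$$
\epsilon\sim\frac{(\nu/\sigma^2)^{1/(2m)}}{2\pi}\int_{-\infty}^\infty\frac{dx}{1+x^{2m}}=\frac{(\nu/\sigma^2)^{1/(2m)}}{2m\sin(\pi/(2m))} .
$$
Theorem 1 therefore yields
$$
b_\mu=\frac12\Big(1-\frac1{2m}\Big)\log\frac{12\sigma^2}{\Delta^2}-\frac12\log\Big(2m\sin\frac\pi{2m}\Big)+o(1).\tag{25}
$$
Each further bit of precision contributes, in the limit, $1-1/(2m)$ bits of predictive information.

### C. Processes with maximal PIR

Because (5) is uniform in $S$, we can optimise over spectra which depend on the precision. Put
$$
L=\log(1+\gamma_0/\nu),\qquad y=1+S/\nu,\qquad \varphi(y)=ye^{-L}-1-\log(ye^{-L}).
$$
The nonnegative function $\varphi$ measures how far $S+\nu$ is from its mean.

**Theorem 2.** *As $L\to\infty$, the supremum of the PIR over all spectra with $\langle S\rangle=\gamma_0$ is*
$$
\sup b_\mu=\tfrac12(L-\log L-1)+O\Big(\frac{\log L}{L}\Big).\tag{26}
$$
*A sequence of processes attains this value up to $o(1)$ if and only if there are sets of frequencies $Z$ with*
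$$
L|Z|\to1,\qquad \operatorname*{ess\,sup}_{Z}S/\nu\to0,\qquad\langle\varphi(y)1_{Z^c}\rangle\to0.\tag{27}
$$
*Every such sequence has $\rho_\mu\to\frac12$.*

*Proof.* Since $\langle y\rangle=e^L$ and $\langle1/y\rangle=\epsilon$, we have
$$
2\rho_*=\langle\varphi\rangle,\qquad 2b_*=L-\langle\varphi\rangle+\log\epsilon.\tag{28}
$$
Let $\kappa=Le^{2-L}$. For $L\ge5$ and $0\le\eta\le1$, we claim that
$$
\varphi(y)\ge(1+\eta/2)\Big(\frac{L-1}y-\kappa\Big)\qquad(y\ge1+\eta).
$$
For $y\ge e^{L-2}$ the right side is negative. On $[1+\eta,e^{L-2}]$ we have $y\varphi(y)\ge y(L-1-\log y)$. This last function is concave and is at least $(1+\eta/2)(L-1)$ at both endpoints, which proves the claim.

Consequently $g(y)=\varphi(y)-(L-1)/y+\kappa$ is nonnegative for $y\ge1$, and $g\ge\eta\varphi/3$ for $y\ge1+\eta$. With $u=(L-1)\epsilon$,
$$
\langle\varphi\rangle=\langle g\rangle+u-\kappa.\tag{29}
$$
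The error in Theorem 1 is at most $C(1+u)(\log L)/L$, and $1+u\le C(u-\log u)$. So (28) and (29) give, uniformly in $S$,
$$
2b_\mu=L-\log L-1-\langle g\rangle-(1+o(1))(u-1-\log u)+O\Big(\frac{\log L}L\Big).
$$
This proves the upper bound in (26). To attain it, let $S$ vanish on a symmetric set of measure $1/L$ and be constant elsewhere. Then $\langle g\rangle=O(L^{-2})$ and $u=1+O(1/L)$.

The same expansion shows that a sequence is asymptotically maximal exactly when $\langle g\rangle\to0$ and $u\to1$. In that case $\langle\varphi\rangle\to1$ and $\epsilon\to0$, so $\rho_\mu\to\frac12$. Take $Z=\{y<1+\eta\}$ with $\eta=\langle g\rangle^{1/2}+1/L$. Then $\langle\varphi1_{Z^c}\rangle\le3\langle g\rangle/\eta\to0$. Since $\varphi\sim L$ uniformly on $Z$, we obtain (27).

Conversely, (27) implies $\langle\varphi\rangle\to1$ and $\liminf u\ge1$. By (29), this forces $\langle g\rangle\to0$ and $u\to1$. ∎

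The same equations give the upper boundary of the accessible region of $(\rho_\mu,b_\mu)$ pairs. Suppose $\rho_\mu\to\rho\in(0,\infty)$ as $L\to\infty$. Then $\rho_*$ is bounded, and $u\le2\rho_*+\kappa$ by (29), so $\epsilon\to0$. Now (28) gives
$$
b_\mu\le\tfrac12(L-\log L)+\tfrac12\log(2\rho)-\rho+o(1).\tag{30}
$$
White noise with a notch of measure $2\rho/L$ attains equality.

## IV. Band-limited processes

Fix $S$, and let $Z=\{S=0\}$ have measure $\theta<1$. As $\Delta\to0$ we have $\epsilon\to\theta$. If $\theta=0$, Theorem 1 shows that all four formulae become exact, even when $\log S$ is not integrable. For the two entropy formulae this condition is also necessary.

**Theorem 3.** *If $\theta>0$, then as $\Delta\to0$ the difference $h_*-h_\mu$ converges to a number $d_Z$ which depends only on $Z$, and*
$$
c\,\theta^5\le d_Z\le C\theta^2\log(e/\theta),\qquad \liminf_{\Delta\to0}(r_*-r_\mu)>0 .
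$$

For the proof we again take $\Delta=1$, so that the spectrum is $\lambda S$ with $\lambda\to\infty$.

### A. Entropy rate

For any spectrum $S$, let $d(S)=\lim_n\,[H(X+N)-H(X+U)]/n$. This is the relative entropy rate of $X+U$ with respect to $X+N$. By data processing it decreases as $S$ increases, so $d_\infty(S)=\lim_{\lambda\to\infty}d(\lambda S)$ exists. Lemma 2(i) gives
$$|d(S+\delta^2)-d(S)|\le C\sqrt\delta.$$

Fix $\delta\le\frac12$. Split a process with spectrum $\lambda S+\delta^2$ into independent parts $V$ and $W$, carrying fractions $1-\delta$ and $\delta$ of that spectrum. Then $0\le I(Q;W)\le-\frac n2\log(1-\delta)$, and the prediction error variance of $W$ tends to infinity with $\lambda$. The two parts of Lemma 2 give
$$
h_*(\lambda S)-h_\mu(\lambda S)=d((1-\delta)\lambda S)+O(\sqrt\delta)+o(1).
$$
As $\delta$ is arbitrary, $h_*-h_\mu\to d_\infty(S)$.

Next, suppose $S_1\le S_2$ differ only on a set of measure $\eta>0$. Let $X^{(i)}$ have spectrum $S_i+\eta^2$, with $X^{(2)}=X^{(1)}+W$ and $W$ independent of $X^{(1)}$. Then
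$$
H(X^{(2)}+U)-H(X^{(1)}+U)=I(W;X^{(2)}+U)\le H(X^{(2)})-H(X^{(1)}).
$$
The Gaussian entropy formula now gives
$$d(S_1+\eta^2)-d(S_2+\eta^2)\le\tfrac\eta2\log(1+\nu/\eta^2),$$
and hence $d(S_1)-d(S_2)\le C\sqrt\eta$. If $S'$ has the same zero set as $S$, it follows that
$$
d_\infty(S)=d_\infty(kS)\le d_\infty(\min(kS,S'))\le d_\infty(S')+C|\{kS<S'\}|^{1/2}.
$$
Letting $k\to\infty$, and then exchanging $S$ and $S'$, shows that $d_\infty(S)$ depends only on $Z$.

The upper bound on $d_Z$ follows from Theorem 1. For the lower bound, consider
$$f(y)=\sum_j\cos\big(\nu\epsilon^{-1/2}(Ky)_j\big).$$
As a function of $K^{1/2}y$, it has Lipschitz constant at most $\sqrt{n\nu/\epsilon}$. Gaussian concentration and the variational formula for relative entropy give
$$
\big(\mathbb Ef(X+N)-\mathbb Ef(X+U)\big)^2\le\frac{2n\nu}\epsilon\big(H(X+N)-H(X+U)\big).
$$
The argument of the $j$th cosine has variance at most $\nu$. Its coefficients have modulus at most $\sqrt\epsilon$, and its $j$th coefficient tends to $\sqrt\epsilon$ as $j,n-j\to\infty$. For $|\alpha|\le1$,
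$$
0<\mathbb E\cos\alpha U_1\le e^{-\alpha^4/2880}\,\mathbb E\cos\alpha N_1 .
$$
Multiplying characteristic functions, we obtain $\mathbb Ef(X+N)-\mathbb Ef(X+U)\ge cn\epsilon^2$ for large $n$. Thus $d(\lambda S)\ge c\epsilon^5\ge c\theta^5$.

### B. Residual or erasure entropy rate

Let $c_k$ be the Fourier coefficients of $1_Z/\theta$, so that $c_0=1$ and $\sum_k c_k^2=1/\theta$. Let $c_k^{(m)}$ be those of its $m$th Fejér mean. By dominated convergence, we can let $m\to\infty$ with $\lambda$ so fast that $\sum_kc_k^{(m)}X_k\to0$ in mean square. We claim that
$$
R_\lambda:=\sum_kc^{(m)}_kQ_k\ \longrightarrow\ R:=\sum_kc_kU_k\tag{31}
$$
in law, with convergence of second moments.

Every fixed block of errors converges in law to independent uniform variables, by the Riemann–Lebesgue lemma. To control the remaining terms, repeat the proof of Lemma 1 with a stationary $X'$ of spectrum $\sqrt\lambda\,1\{\lambda S\ge\sqrt\lambda\}$. Its variance tends to infinity, and its correlation matrices have norm at most $(1+o(1))/(1-\theta)$. The conditional means of the $E_k$ form a stationary process which tends uniformly to zero. Hence, for large $\lambda$ and uniformly over finitely supported sequences $a$,
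$$
\mathbb E\Big(\sum_k a_kE_k\Big)^2\le\frac{C}{1-\theta}\sum_k a_k^2+o(1)\sup_\omega\Big|\sum_k a_ke^{ik\omega}\Big|^2 .
$$
Apply this to $a=c^{(m)}-c^{(m_0)}$, whose Fourier transform is bounded by $1/\theta$. Letting $\lambda\to\infty$ and then $m_0\to\infty$ proves (31).

Let $p$ be the density of $R+\delta N_0$, with $\delta>0$. It is log-concave, and $-\log p$ grows at most quadratically. Since $R$ contains the summand $U_0$, we have $\sum_kp(x+k)=1$ for every $x$. Gibbs' inequality, (31) and Jensen's inequality give
$$
\limsup_{\lambda\to\infty}r_\mu\le-\mathbb E\log p(R)\le H(R+\delta N_0).
$$
Letting $\delta\to0$ and using lower semicontinuity of relative entropy, we get $\limsup r_\mu\le H(R)$. Finally, $R$ has variance $\nu/\theta$ and is not Gaussian, because its characteristic function has zeros. So
$$H(R)<\tfrac12\log(2\pi e\nu/\theta)=\lim r_*,$$
which completes the proof of Theorem 3.

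## V. Discussion and conclusions

The two remedies proposed in [3] agree. Rounding with step $\Delta$ and adding Gaussian noise of variance $\Delta^2/12$ give the same PIR to within an absolute constant, and to within $o(1)$ as $\epsilon\to0$. For the entropy rate, Theorem 1 proves the approximation proposed in [10] with a uniform error bound, and Theorem 3 shows exactly when an error persists at high resolution.

Finite precision also changes which processes the PIR favours. A very smooth process has little entropy to spend on informing the observer about its future. The best Gaussian processes keep almost the full entropy of white noise and give up a fraction $1/L$ of the band, which ties each sample to the others. They resemble the parity processes which maximise binding information for discrete variables [2]. The boundary (30) has its peak at $\rho_\mu=\frac12$, an explicit instance of the inverted-U relation between predictive information and randomness discussed in [1].

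Some questions remain. We have not optimised the constants and do not claim that the exponents in (5) are sharp. For a spectrum with a gap, we determine the high-resolution PIR only to within $C\theta\log(e/\theta)$, and do not prove that $r_*-r_\mu$ converges. Finally, for heavily oversampled processes [18], where $\epsilon$ approaches 1 and $h_\mu$ can approach zero, an additive error bound says little and a different approximation is needed.
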